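# Clones at All Scales: Parallel Sampling of Coordinate-Wise Well-Conditioned Log-Concave Targets in About $d^{1/3}$ Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

On a strongly log-concave target in dimension $d$ with coordinate-wise condition number $\kappa$, the Gibbs sampler converges after about $\kappa d$ sequential updates. We show that about $(\kappa d)^{1/3}$ rounds suffice when polynomially many gradients can be evaluated in each round. The number of rounds grows only polylogarithmically with the inverse of the bias. For $2\le\kappa\le\sqrt d$, the bound is optimal up to logarithmic factors among all samplers making polynomially many value and gradient queries per round, even if the mode is known and a total variation error of $0.9$ is accepted. The algorithm attaches logarithmically many clones to the variable of interest and computes a whole Langevin trajectory by a nonlinear matrix splitting.

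## 1 Introduction

The Gibbs sampler updates one coordinate at a time, and each update has to wait for the previous one. Hogwild samplers [2] and the clone MCMC algorithm of Bărbos, Caron, Giovannelli and Doucet [1] update all coordinates at once. Their stationary distribution is biased, and they also have a stability problem. Under strong dependence Hogwild diverges, and clone MCMC remains stable only if its coupling parameter $\eta$ is large, which slows it down. In the worst case, the number of parallel iterations is of the same order as the number of single-site updates they were meant to replace.

This raises the question of how much of the sequential cost of Gibbs sampling can be removed by any method, and how much more can be removed by accepting a bias. We study it for strongly log-concave targets. The Gibbs sampler is then governed by the coordinate-wise condition number $\kappa$ and needs about $\kappa d$ updates [3]. Parallel Langevin algorithms [4, 5] need a number of rounds about equal to the ordinary condition number $L$, which can be of order $\kappa d$. A square-root dependence on $L$, as known for the kinetic Langevin diffusion [6], would give $\sqrt{\kappa d}$.

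We prove that the answer is $(\kappa d)^{1/3}$, up to logarithmic factors, when $2\le\kappa\le\sqrt d$ and each round consists of polynomially many value and gradient queries. Reducing the bias from $0.9$ to $d^{-100}$ changes the number of rounds only by logarithmic factors. The same proofs show that the answer in terms of $L$ is $\sqrt L$ when $2\le L\le d$. These results concern rounds, and the total work of our sampler is a polynomial of large degree.

To our knowledge, both cube-root bounds are new for sampling. Earlier round lower bounds for log-concave targets concern very small errors [9] or logarithmically many rounds [10]. Parallel samplers for discrete models rely on bounds on the interactions [7, 8]. The closest results come from nonsmooth optimization, where Bubeck et al. [12] obtained a cube-root dependence on the dimension and strengthened a lower bound of Nemirovski [11]. We adapt both of their ideas. The main new ingredient is a clone construction that reduces sampling to polylogarithmically many minimizations while increasing the trace of the Hessian by only a logarithmic factor.

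Section 2 gives the setting and Section 3 states the two theorems. Section 4 introduces the clones, and Section 5 solves the resulting minimization problems. The lower bound is proved in Section 6. Section 7 gives an application and the limits of the results.

## 2 Background on Gibbs sampling and clone MCMC

We consider a density on $\mathbb R^d$ of the form

$$\pi(x)\propto e^{-U(x)},\qquad U(x)=\tfrac12|x|^2+V(x),\tag{1}$$

where $V$ is convex with a Lipschitz gradient. Any smooth strongly log-concave density has this form after rescaling. Inequalities on Hessians are understood almost everywhere. We use three constants $\kappa,L,\tau\ge1$ such that

$$\max_i\partial_{ii}U\le\kappa,\qquad \nabla^2U\preceq LI,\qquad \operatorname{tr}\nabla^2V\le\tau .$$

One can always take $L=\tau=\kappa d$. This order can be attained: the Gaussian with precision $I+\mathbf 1\mathbf 1^{\mathsf T}$ has $\kappa=2$ and $L=d+1$.

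One update of the random-scan Gibbs sampler multiplies the relative entropy with respect to $\pi$ by at most $1-1/(\kappa d)$ [3]. We use this fact only for comparison.

For a Gaussian target, clone MCMC splits the precision as $\Sigma^{-1}=M-N$ with $M=\operatorname{diag}(\Sigma^{-1})+2\eta I$. It is a two-block Gibbs sampler on two copies of $x$ tied by the potential $\frac\eta2|y_1-y_2|^2$. Convergence requires $2M\succ\Sigma^{-1}$. When the diagonal is constant, the relaxation time is therefore at least of the order of the condition number, whatever the value of $\eta$.

To compare all parallel methods, we count *rounds*. In one round, a randomized algorithm submits a batch of points and receives $U$ and $\nabla U$ at each of them. The batch may depend on all earlier answers. Throughout, $c$ and $C$ denote positive absolute constants.

## 3 High-dimensional log-concave sampling

Given $\varepsilon\in(0,1)$, let

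$$P=\max\{2,\ d,\ L,\ \tau,\ 1/\varepsilon,\ |\nabla U(0)|\}.$$

The notation $\widetilde O$ hides a fixed power of $\log(2P)$.

**Theorem 1.** *There is an algorithm which, given $L$, $\tau$, $\varepsilon$ and query access to a target (1), returns a point whose law is within $\varepsilon$ of $\pi$ in total variation. It uses*

$$\widetilde O\big(\min\{\tau^{1/3},\sqrt L\}\big)$$

*rounds of $P^{O(1)}$ queries. In particular, $\widetilde O((\kappa d)^{1/3})$ rounds suffice.*

Between two rounds, the algorithm only draws Gaussian variables and performs linear algebra of polynomial size, using some precomputed matrices that depend only on $P$. Such operations have polylogarithmic arithmetic depth [21], so no sequential computation is hidden between the rounds.

**Theorem 2.** *Let $2\le\kappa\le\sqrt d$. Suppose that an algorithm makes at most $m$ queries per round, and has total variation error at most $0.9$ on every target (1) with $\max_i\partial_{ii}U\le\kappa$ and $\nabla U(0)=0$. Then its worst-case number of rounds is at least*

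$$c\,\frac{(\kappa d)^{1/3}}{\log(md)}-1 .$$

*If the condition on $\kappa$ is replaced by $\nabla^2U\preceq LI$, with $2\le L\le d$, the bound is $c\sqrt L/\log(md)-1$.*

For $\kappa=2$, the roughly $d$ sequential updates of the Gibbs sampler can thus be replaced by roughly $d^{1/3}$ rounds, and by no fewer. The mode is known in Theorem 2, so the difficulty does not come from having to minimize $U$.

## 4 Clones at all scales

Instead of selecting one coupling parameter, we use a geometric sequence of them. Let $J\ge1$ be an integer, let $\eta_j=2^j$, and consider

$$\widetilde\pi(x,y_1,\dots,y_J)\propto\exp\Big\{-U(x)-\sum_{j=1}^J\frac{\eta_j}2|y_j-x|^2\Big\}.\tag{2}$$

The $x$-marginal is exactly $\pi$. The clones serve only to modify the dynamics of $x$, as a harmonic bath does in a generalized Langevin equation [18].

Write $z=(x,y_1,\dots,y_J)$ and $G(z)=(\nabla V(x),0,\dots,0)$. Define the symmetric matrix $Q$ by $z^{\mathsf T}Qz=|x|^2+\sum_j\eta_j|y_j-x|^2$, and set

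$$h=2^{-J},\qquad T=J^2,\qquad n=T/h,\qquad\alpha=1/(2J+1).$$

The inequality $|a+b|^2\le2|a|^2+2|b|^2$ gives $\alpha I\preceq Q\preceq(4/h)I$. The Langevin diffusion for (2) and its Gaussian part are

$$dZ_t=-(QZ_t+G(Z_t))\,dt+\sqrt2\,dB_t,\qquad dO_t=-QO_t\,dt+\sqrt2\,dB_t,\qquad Z_0=O_0=0 .$$

The process $O$ can be simulated exactly on a grid, without queries. We discretize the remainder $R=Z-O$ by

$$\frac{\widehat R_i-\widehat R_{i-1}}h+Q\widehat R_i+G(\widehat R_i+O_{ih})=0,\qquad \widehat R_0=0,\quad 1\le i\le n.\tag{3}$$

Each equation has a unique solution, by strong convexity. Let $X_i$ and $g_i$ be the $x$-components of $\widehat R_i+O_{ih}$ and $O_{ih}$.

**Lemma 1.** *For $J=\lceil C\log P\rceil$ with $C$ large enough, the law of $X_n$ is within $P^{-7}$ of $\pi$ in the Wasserstein distance $W_2$.*

*Proof.* Integration by parts gives $\mathbb E_\pi\langle x,\nabla U\rangle=d$. Since $\langle x,\nabla U(x)\rangle\ge(|x|^2-P^2)/2$, we get $\mathbb E_\pi|x|^2\le2P^2$, and hence $\mathbb E_{\widetilde\pi}|z|^2\le CJ^2P^2$.

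Let $Z^*$ be a stationary diffusion driven by the same Brownian motion. Strong convexity gives $|Z_t-Z_t^*|\le e^{-\alpha t}|Z^*_0|$. Therefore

$$\mathbb E|Z_T-Z_T^*|^2\le CJ^2P^2e^{-2J/3},\qquad \sup_t\mathbb E|G(Z_t)|^2\le CJ^2P^4 .\tag{4}$$

The remainder satisfies $\dot R+QR+G(Z)=0$. Taking the inner product with $\dot R$ and integrating gives $\int_0^T|\dot R|^2\le\int_0^T|G(Z)|^2$. If $\bar t$ denotes the first grid point after $t$, it follows that

$$\int_0^T|R_{\bar t}-R_t|^2dt\le h^2\int_0^T|G(Z_t)|^2dt.\tag{5}$$

Diagonalizing $Q$ shows that $\mathbb E|O_t-O_s|^2\le3(J+1)d\,|t-s|$, whatever its positive eigenvalues.

Let $e_i=R_{ih}-\widehat R_i$ and $w_t=Q(R_{\bar t}-R_t)+G(Z_{\bar t})-G(Z_t)$. Then

$$e_i-e_{i-1}+hQe_i+h\big[G(R_{ih}+O_{ih})-G(\widehat R_i+O_{ih})\big]=\int_{(i-1)h}^{ih}w_t\,dt .$$

Take the inner product with $e_i$. The bracket contributes a nonnegative term, and $\langle w_t,e_i\rangle\le e_i^{\mathsf T}Qe_i+\frac14w_t^{\mathsf T}Q^{-1}w_t$. Summing over $i$ yields

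$$|e_n|^2\le\frac12\int_0^Tw_t^{\mathsf T}Q^{-1}w_t\,dt\le\int_0^T\Big(\frac4h|R_{\bar t}-R_t|^2+\frac{L^2}\alpha|Z_{\bar t}-Z_t|^2\Big)dt .$$

By (4), (5) and the bound on the increments of $O$, we have $\mathbb E|e_n|^2\le C2^{-J}J^5P^6$. Together with the first bound in (4), this proves the lemma. □

We now treat the trajectory $X=(X_1,\dots,X_n)$ as a single unknown. Matrices of size $n\times n$ act on the time index. Let $\Delta$ be the backward difference, $(\Delta w)_i=(w_i-w_{i-1})/h$ with $w_0=0$.

By (3), the $y_j$-component of $\widehat R$ is $\eta_j(\Delta+\eta_jI)^{-1}(X-g)$. Eliminating the clones gives

$$AX+\nabla\Phi(X)=Ag,\qquad \Phi(X)=\sum_{i=1}^nV(X_i),\tag{6}$$

where

$$A=a(\Delta),\qquad a(s)=1+s+\sum_{j=1}^J\frac{\eta_js}{s+\eta_j}.$$

Equation (6) is not a minimization problem, because $A$ is not symmetric. Let $A_s$ and $A_a$ be its symmetric and antisymmetric parts. The next lemma is the reason for introducing the clones.

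**Lemma 2.** *With $q=8(J+1)$,*

$$A_s\succeq I,\qquad \|A_s^{-1/2}A_aA_s^{-1/2}\|\le q,\qquad \operatorname{tr}A_s^{-1}\le4T(J+2).$$

*Proof.* The matrix $A$ is lower triangular and Toeplitz. Its generating function $\zeta\mapsto a((1-\zeta)/h)$ is analytic on the closed unit disc. For $w\in\mathbb C^n$ and $\widehat w(\vartheta)=\sum_lw_le^{\mathrm il\vartheta}$, we therefore have

$$w^*Aw=\frac1{2\pi}\int_{-\pi}^\pi a(s)\,|\widehat w(\vartheta)|^2d\vartheta,\qquad s=\frac{1-e^{\mathrm i\vartheta}}h .$$

Here $\operatorname{Re}s\ge0$ and $|s|\le2^{J+1}$. For every $\eta>0$,

$$\Big|\frac{\eta s}{s+\eta}\Big|\le|s|,\qquad \operatorname{Re}\frac{\eta s}{s+\eta}\ge\frac{\eta|s|^2}{(|s|+\eta)^2}.$$

In particular $\operatorname{Re}a\ge1$, which gives $A_s\succeq I$. If $|s|\ge2$, some clone has $\eta_j\le|s|\le2\eta_j$, and it contributes at least $|s|/8$ to the real part. In all cases,

$$\operatorname{Re}a(s)\ge(1+|s|)/8,\qquad|\operatorname{Im}a(s)|\le(J+1)|s|\le q\operatorname{Re}a(s).$$

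Thus $|w^*A_aw|\le q\,w^*A_sw$. The second claim follows because the norm of a real antisymmetric matrix equals its numerical radius.

Finally, Fourier inversion and the Cauchy–Schwarz inequality give

$$(A_s^{-1})_{ii}=\sup_{w\ne0}\frac{|w_i|^2}{w^*A_sw}\le\frac1{2\pi}\int_{-\pi}^\pi\frac{d\vartheta}{\operatorname{Re}a(s)}\le4h\log(1+2/h),$$

where we used $|s|\ge2|\vartheta|/(\pi h)$. Summing over the $T/h$ indices gives the third claim. □

Without clones, the ratio $|\operatorname{Im}a|/\operatorname{Re}a$ would reach the order $h^{-1/2}$. Each clone controls it on one octave of frequencies.

We now split $A$ around its symmetric part, as is classical for linear systems [19]:

$$A=M-N,\qquad M=(1+q^2)A_s,\qquad N=q^2A_s-A_a .$$

The corresponding iteration for (6) is

$$MX^{(\ell+1)}+\nabla\Phi(X^{(\ell+1)})=NX^{(\ell)}+Ag.\tag{7}$$

**Lemma 3.** *Iteration (7) contracts the norm $|w|_{A_s}=\langle w,A_sw\rangle^{1/2}$ by the factor $q/\sqrt{1+q^2}$. In the variable $u=M^{1/2}X$, each step minimizes $\frac12|u|^2+\psi(u)$, where $\psi$ is convex and*

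$$\nabla^2\psi\preceq LI,\qquad\operatorname{tr}\nabla^2\psi\le CJ\tau .$$

*Proof.* Let $w$ be the difference of two inputs and $w'$ the difference of their outputs. By monotonicity of $\nabla\Phi$, antisymmetry of $A_a$ and Lemma 2,

$$(1+q^2)|w'|_{A_s}^2\le\langle w',Nw\rangle\le\sqrt{q^4+q^2}\,|w'|_{A_s}|w|_{A_s}.$$

This is the contraction. Up to a linear term, $\psi(u)=\Phi(M^{-1/2}u)$. The first Hessian bound follows from $M\succeq I$. As $\nabla^2\Phi$ is block diagonal,

$$\operatorname{tr}\nabla^2\psi=\sum_i(M^{-1})_{ii}\operatorname{tr}\nabla^2V(X_i)\le\tau\,\frac{4T(J+2)}{1+q^2}\le CJ\tau .\qquad\square$$

Sampling by minimizing a randomly perturbed criterion is known for Gaussians [15, 16]. For convex potentials it is known in the continuum, through elliptic stochastic quantization [17]. What we need here is the finite-dimensional trace bound of Lemma 3.

## 5 Parallel minimization under a trace bound

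In this section, $\psi$ is a convex function on $\mathbb R^D$ with a Lipschitz gradient and $\operatorname{tr}\nabla^2\psi\le\tau$, where $\tau\ge1$. In particular, $\nabla\psi$ is $\tau$-Lipschitz. A quantity is called *polynomial* if it is at most $P^{O(1)}$. We assume that $D$, $\tau$ and $|\nabla\psi(0)|$ are polynomial.

**Proposition 1.** *If $1/\varepsilon'$ is polynomial, the minimizer of $f(x)=\frac12|x|^2+\psi(x)$ can be found within distance $\varepsilon'$, with probability at least $1-\varepsilon'$, in $\widetilde O(\tau^{1/3})$ rounds of polynomially many evaluations of $\nabla\psi$.*

As in [12, 13], the proof combines Gaussian smoothing [14] with accelerated proximal steps [20]. Let $\psi_\rho(x)=\mathbb E\psi(x+\rho\xi)$ with $\xi\sim\mathcal N(0,I)$, where $\rho$ and $1/\rho$ are polynomial. We use three properties.

First, $\partial_\rho\psi_\rho=\rho\,\mathbb E\operatorname{tr}\nabla^2\psi(x+\rho\xi)$. Hence $\psi_\rho$ is nondecreasing in $\rho$, and

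$$\psi\le\psi_\rho\le\psi+\tau\rho^2/2.\tag{8}$$

Second, the Hessian varies slowly. With $r=c\rho/\sqrt{\log(2\tau)}$,

$$\nabla^2\psi_\rho(x')+\nu I\preceq\tfrac98\big(\nabla^2\psi_\rho(x)+\nu I\big)\qquad\text{for }|x-x'|\le r,\ \nu\ge1.\tag{9}$$

To see this, put $e=(x'-x)/\rho$ and $w=\exp(\langle\xi,e\rangle-|e|^2/2)$. Then

$$\nabla^2\psi_\rho(x')=\mathbb E[w\nabla^2\psi(x+\rho\xi)]\preceq\tfrac98\nabla^2\psi_\rho(x)+\tau\,\mathbb E[w\mathbf 1_{w>9/8}]\,I .$$

The last expectation is the probability that a $\mathcal N(|e|^2/2,|e|^2)$ variable exceeds $\log(9/8)$. It is at most $1/(8\tau)$ for $c$ small.

Third,

$$\nabla\psi_\rho(x)=\mathbb E\nabla\psi(x+\rho\xi),\qquad\nabla^2\psi_\rho(x)=\rho^{-1}\mathbb E\big[(\nabla\psi(x+\rho\xi)-\nabla\psi(x))\xi^{\mathsf T}\big].$$

Both integrands have polynomial variance. By Chebyshev's inequality, one round estimates both quantities within any prescribed inverse polynomial $\delta'$, with failure probability at most $\delta'$. We symmetrize the Hessian estimates and stop the algorithm if it exceeds its budget of rounds. By a union bound, we may then assume that all estimates are accurate.

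**Lemma 4.** *Let $\lambda\ge1$ and $\delta\le r/8$, with $\lambda$, $1/\delta$, $|v|$ and $|y|$ polynomial. One can compute a point $x^+$ such that*

$$|\nabla\psi_\rho(x^+)+v+\lambda(x^+-y)|\le\delta$$

*in $\widetilde O(1+|x^+-y|/\rho)$ rounds.*

*Proof.* For polynomial $\nu\ge1$, let $F_\nu(x)=\psi_\rho(x)+\langle v,x\rangle+\frac\nu2|x-y|^2$.

We first show that from a point $x_0$ with $|\nabla F_\nu(x_0)|\le\nu r/4$, we reach $|\nabla F_\nu|\le\delta$ in $O(\log P)$ rounds. Let $H$ be the estimate of $\nabla^2F_\nu(x_0)$. For $\delta'\le0.01$ we have $H\succeq0.99\nu I$. By (9), we also have $\frac34H\preceq\nabla^2F_\nu\preceq\frac54H$ on the ball of radius $r$ around $x_0$.

Iterate $x_{i+1}=x_i-H^{-1}\widehat g_i$, where $\widehat g_i$ estimates $\nabla F_\nu(x_i)$, and put $\gamma_i=|H^{-1/2}\nabla F_\nu(x_i)|$. Then

$$|x_{i+1}-x_i|\le\frac{\gamma_i+2\delta'}{\sqrt{0.99\nu}},$$

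and $\gamma_{i+1}\le\gamma_i/4+2\delta'$ as long as the iterates are in the ball. The first $i$ steps thus have total length at most $0.34r+Ci\delta'$. For $\delta'$ small enough, the iterates stay in the ball for the $O(\log P)$ steps needed to reach $|\nabla F_\nu|\le\delta$.

We now decrease $\nu$ to $\lambda$. Start at $y$ with a polynomial $\nu\ge\lambda$ large enough that $|\nabla F_\nu(y)|\le\nu r/4$, and run the iteration above. Given $x$ with $|\nabla F_\nu(x)|\le\delta$, set

$$\nu'=\max\Big\{\lambda,\frac\nu{1+\omega}\Big\},\qquad\omega=\frac r{8(r+|x-y|)} .$$

Then $|\nabla F_{\nu'}(x)|\le\delta+\omega\nu'|x-y|\le\nu'r/4$, so the iteration applies again with $\nu'$. Let $x^+$ be the point obtained for $\nu=\lambda$.

Each intermediate point $x$ is within $\delta$ of the minimizer of its $F_\nu$. The distance from that minimizer to $y$ is nonincreasing in $\nu$. Hence $|x-y|\le|x^+-y|+2\delta$ throughout, and only $O((1+|x^+-y|/r)\log P)$ values of $\nu$ are visited. □

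*Proof of Proposition 1.* Set

$$\theta=\tau^{-1/3},\quad\lambda=\Big(\frac{1+\theta}\theta\Big)^2,\quad b_k=\frac{2(1+|\nabla\psi(0)|^2)}{(1+\theta/2)^{k}},\quad\rho_k^2=\frac{b_k}\tau,$$

and let $f_k=\frac12|\cdot|^2+\psi_{\rho_k}$. We perform $K=O(\theta^{-1}\log P)$ steps, so all $\rho_k$ and $1/\rho_k$ are polynomial.

Start from $x_0=v_0=0$. At step $k$, let $y_k=(x_{k-1}+\theta v_{k-1})/(1+\theta)$. Use Lemma 4 to find $x_k$ such that

$$e_k=\nabla\psi_{\rho_k}(x_k)+v_{k-1}+\lambda(x_k-y_k)\quad\text{satisfies}\quad|e_k|^2\le b_k/2 .$$

Then set $v_k=v_{k-1}+\frac{1+\theta}\theta(x_k-y_k)$. These definitions imply

$$x_k-x_{k-1}=\theta(v_k-x_k),\qquad v_k-v_{k-1}=\theta\big(x_k-v_k-\nabla f_k(x_k)+e_k\big).$$

Let $x^*$ minimize $f$, and define $E_k=f_k(x_k)-f(x^*)+\frac12|v_k-x^*|^2$. By (8) and strong convexity, $E_0\le b_0$. Since $f_k\le f_{k-1}$ and $f_k$ is convex,

$$E_k-E_{k-1}+\tfrac12|v_k-v_{k-1}|^2\le\theta\Big[\langle\nabla f_k(x_k),x^*-x_k\rangle+\langle x_k-v_k,v_k-x^*\rangle+\langle e_k,v_k-x^*\rangle\Big].$$

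By strong convexity and (8), the first inner product is at most

$$f(x^*)+\tfrac12b_k-f_k(x_k)-\tfrac12|x_k-x^*|^2 .$$

The second is at most $\frac12|x_k-x^*|^2-\frac12|v_k-x^*|^2$. The third is at most $|e_k|^2+\frac14|v_k-x^*|^2\le(b_k+E_k)/2$. Hence

$$(1+\theta/2)E_k+\tfrac12|v_k-v_{k-1}|^2\le E_{k-1}+\theta b_k .$$

Dividing by $b_{k-1}$ and summing gives, for every $k\le K$,

$$\frac{E_k}{b_k}+\sum_{i=1}^k\frac{|v_i-v_{i-1}|^2}{3b_i}\le1+\theta k.\tag{10}$$

In particular, all iterates have polynomial norm, as Lemma 4 requires. For a suitable $K=O(\theta^{-1}\log P)$, (10) also gives $|x_K-x^*|^2\le2E_K\le\varepsilon'^2$.

It remains to count the rounds. By (10) and the Cauchy–Schwarz inequality,

$$\sum_{k=1}^K\frac{|x_k-y_k|}{\rho_k}\le\theta\sqrt\tau\sum_{k=1}^K\frac{|v_k-v_{k-1}|}{\sqrt{b_k}}\le\theta\sqrt{3\tau K(1+\theta K)}=\widetilde O(\sqrt{\theta\tau}).$$

By Lemma 4, the total is $\widetilde O(1/\theta+\sqrt{\theta\tau})=\widetilde O(\tau^{1/3})$. □

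*Proof of Theorem 1.* Choose $J$ as in Lemma 1, so that $n$ and $\|A\|$ are polynomial. Draw the Gaussian path $g$. By Markov's inequality, $|g|$ is polynomial except with probability $\varepsilon/8$.

Run (7) from $X^{(0)}=g$. By (6) and monotonicity, $|X-g|_{A_s}\le|\nabla\Phi(g)|$, which is polynomial. Solve each step within $\varepsilon'$ in the variable $u$. A gradient of $\psi$ requires $n$ gradients of $V$, all evaluated in the same round. By Lemma 3, a step costs $\widetilde O(\tau^{1/3})$ rounds with Proposition 1, or $\widetilde O(\sqrt L)$ rounds with accelerated gradient descent [22]. We use the cheaper method.

By the contraction in Lemma 3, the iterates have polynomial norm, and the errors of the steps add up to $O(q^2\varepsilon')$. Take $\varepsilon'$ to be a small enough inverse polynomial. After $O(q^2\log P)=O(\log^3P)$ steps, we know $X_n$ within $P^{-7}$, except on an event of total probability at most $\varepsilon/4$.

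Output this approximation plus $\sigma\xi$, where $\sigma=P^{-3}$ and $\xi\sim\mathcal N(0,I)$. Two Gaussians with covariance $\sigma^2I$ and means $x,x'$ are within $|x-x'|/\sigma$ in total variation. By Lemma 1, the output law is therefore within $\varepsilon/4+2P^{-4}\le\varepsilon/2$ of $\pi*\mathcal N(0,\sigma^2I)$. Finally, $\mathbb E_\pi|\nabla U|^2=\mathbb E_\pi\operatorname{tr}\nabla^2U\le2P$, so

$$\|\pi*\mathcal N(0,\sigma^2I)-\pi\|_{\rm TV}\le\frac\sigma2\,\mathbb E|\langle\nabla U(x),\xi\rangle|\le\frac\sigma2\sqrt{2P}\le\frac\varepsilon2 .\qquad\square$$

## 6 Comparison with arbitrary parallel samplers

We now prove Theorem 2. The target hides $k$ directions that can only be discovered one per round, as in [11]. A wall makes distant queries uninformative, as in [12]. Two further features are needed here. The wall must have small curvature along every coordinate, and the hidden directions must displace the bulk of the distribution without moving its mode.

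Let

$$\delta=1000\log(md),\qquad k=\lfloor c_1(\kappa d)^{1/3}/\delta\rfloor,\qquad\mu=2/(\kappa-1),$$

where $c_1$ is a small constant. We may assume $k\ge1$. Since $2\le\kappa\le\sqrt d$,

$$2/\sqrt d\le\mu\le2,\qquad k\delta\le c_1\sqrt d,\qquad\mu k^3\delta^2\le4c_1^3d.\tag{11}$$

In particular, $d\ge(1000/c_1)^2$ and $k\le d/2$.

Let $v_1,\dots,v_k$ be orthonormal vectors. Put $r_0(x)=\sqrt{1+|x|^2/d}$ and $\beta_i(x)=-\langle v_i,x\rangle-i\delta$. For $1\le j\le k$, define

$$r_j(x)=\min_{a\in\mathbb R_+^j}\Big\{r_0\Big(x-\sum_{i\le j}a_iv_i\Big)+\frac\delta d\sum_{i\le j}a_i\Big\},\qquad s_j(x)=\mathbb E\max_{i\le j}\{\beta_i(x)+\xi_i\}.$$

Here the $\xi_i$ are independent, with a smooth density bounded by $2$ and supported in $[0,1]$.

Fix a smooth convex function $\chi$ with $\chi(t)=\max(t,0)$ for $|t|\ge1$, and let $\operatorname{sm}(a,b)=b+\chi(a-b)$. This function is convex and nondecreasing in both arguments. It lies between $\max(a,b)$ and $\max(a,b)+1$. For a small constant $c_0$, set

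$$u_j=1000(r_j-1)-2+\operatorname{sm}\Big(\frac{s_j}{k\delta},\,4000(r_j-5)\Big),\qquad W_j(x)=\frac\mu2|x|^2+d\,r_j(x)+c_0d\,\chi(u_j(x)).$$

We omit the index when $j=k$. The hard target is $U(x)=W(x/\sqrt\mu)$. Rescaling does not affect the number of rounds, so we work with $\pi_W\propto e^{-W}$. Call the vectors *spread* if all their coordinates are at most $\sqrt{\delta/d}$ in absolute value.

**Lemma 5.** *For $c_0$ small enough and spread vectors, $U$ has the form (1), with $\nabla U(0)=0$, $\max_l\partial_{ll}U\le\kappa$ and $\nabla^2U\preceq C\frac{\kappa d}{k\delta}I$.*

*Proof.* The function $r$ is convex, as an infimal convolution. Let $y=x-\sum a_iv_i$ be the residual at the minimizer. Keeping $a$ fixed gives

$$r(x+w)\le r(x)+\langle\nabla r_0(y),w\rangle+|w|^2/(2d).$$

Hence $\nabla r(x)=\nabla r_0(y)$, $|\nabla r|\le d^{-1/2}$ and $\nabla^2r\preceq I/d$.

The gradient of $\beta\mapsto\mathbb E\max_i(\beta_i+\xi_i)$ is the law of the maximizing index. Its Hessian has diagonal entries at most $2$, nonpositive off-diagonal entries and zero row sums, so its norm is at most $4$. With $\Pi=\sum_iv_iv_i^{\mathsf T}$, this gives $0\preceq\nabla^2s\preceq4\Pi$ and $\nabla s\nabla s^{\mathsf T}\preceq\Pi$.

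Now $\chi(u)$ is a fixed convex function of $(r,s/(k\delta))$, nondecreasing in both arguments, with bounded first and second derivatives. It is therefore convex in $x$, and

$$\nabla^2\chi(u)\preceq C\Big(\frac Id+\frac\Pi{k\delta}\Big).$$

For spread vectors, $\Pi_{ll}\le k\delta/d$. Taking $c_0\le1/(2C)$ gives $\partial_{ll}W\le\mu+2=\mu\kappa$. The same display and (11) give the bound on $\nabla^2U$.

Finally, $r(0)=1\le r$ and $u(0)\le-1$. All three terms of $W$ are thus minimal at the origin. □

**Lemma 6.** *For $c_1$ small enough, the set $\mathcal S=\{x:\langle v_k,x\rangle>\sqrt\delta\,r(x)\}$ has $\pi_W(\mathcal S)\ge0.99$.*

*Proof.* Write $x=x_\parallel+x_\perp$ with $x_\parallel=\Pi x$. Let $\nu$ be the probability measure with density proportional to $\exp\{-\frac\mu2|x|^2-d\,r_0(x_\perp)\}$. Under $\nu$, the two components are independent and $x_\parallel\sim\mathcal N(0,I_k/\mu)$. Since $r(x)\ge r_0(x_\perp)$,

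$$\frac{d\pi_W}{d\nu}=\frac1{\mathcal Z}\,e^{-d(r(x)-r_0(x_\perp))-c_0d\chi(u)}\le\frac1{\mathcal Z}\,e^{-c_0d\chi(u)},\tag{12}$$

where $\mathcal Z$ is the normalizing constant.

The component $x_\perp$ has dimension $D=d-k\ge d/2$. Its density is proportional to $e^{-\varphi}$, where $\varphi=\frac\mu2|\cdot|^2+d(r_0-1)$ lies between $0$ and $\frac32|\cdot|^2$. A ball of squared radius $D/25$ has volume at most $(2\pi e/25)^{D/2}$. Therefore

$$\nu(|x_\perp|^2\le d/50)\le(3e/25)^{D/2}\le e^{-d/4}.\tag{13}$$

Integration by parts gives $D=\mathbb E\langle x_\perp,\nabla\varphi\rangle\ge d\,\mathbb E(r_0(x_\perp)-1)$. Hence $\nu(r_0(x_\perp)\le3)\ge1/2$.

To bound $\mathcal Z$ from below, consider the event

$$r_0(x_\perp)\le3,\qquad\Big|x_\parallel-4000k\delta\sum_iv_i\Big|\le1 .$$

Its $\nu$-probability is at least $\exp(-C\mu k^3\delta^2-Ck\log d)$. On this event, the choice $a_i=4000k\delta$ shows that

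$$r(x)\le r_0(x_\perp)+(1+4000k^2\delta^2)/d\le4 .$$

We also have $s(x)\le-4000k\delta$. Consequently $u\le3000-2-3999$ and $\chi(u)=0$. By (11), it follows that $\mathcal Z\ge e^{-Cc_1d}$.

Now (12) and (13) give

$$\pi_W(u\ge1\ \text{ or }\ r<1.009)\le e^{Cc_1d}\big(e^{-c_0d}+e^{-d/4}\big)\le0.01$$

for $c_1$ small. If $u<1$ and $r\ge1.009$, both arguments of $\operatorname{sm}$ are less than $-6$. Then $r<5$ and $\beta_k\le s<-6k\delta$. This gives $\langle v_k,x\rangle>5k\delta>\sqrt\delta\,r$. □

*Proof of Theorem 2.* Consider an algorithm with at most $k-1$ rounds. Draw $(v_1,\dots,v_k)$ uniformly among orthonormal families. Run the algorithm, but answer the queries of round $j$ with $W_j$ in place of $W$. Treat its output as a query of round $k$. In this modified run, the queries of round $j$ depend only on $v_1,\dots,v_{j-1}$ and on the internal randomness.

Let $x$ be such a query. Let $a$ attain the minimum defining $r_{j-1}(x)$, and let $y=x-\sum_{i<j}a_iv_i$, with $y=x$ if $j=1$. Given $v_1,\dots,v_{j-1}$, each $v_i$ with $i\ge j$ is uniform on the unit sphere of a space of dimension at least $d/2$. Except with probability $2e^{-\delta/4}$, it satisfies

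$$|\langle v_i,x\rangle|=|\langle v_i,y\rangle|\le\sqrt{\delta/d}\,|y|\le\sqrt\delta\,r_0(y).\tag{14}$$

The same tail bound applies to each coordinate of each $v_i$. By a union bound, with probability at least $0.99$ the vectors are spread and (14) holds for all rounds $j$, all their queries and all $i\ge j$. We show that on this event the modified run is the true run.

Extend $a$ by zeros. For $i\ge j$, the derivative in $a_i$ of the objective defining $r(x)$ is

$$\frac\delta d-\frac{\langle v_i,y\rangle}{d\,r_0(y)}>0 .$$

By convexity, the extended $a$ is optimal for both $r$ and $r_j$. These two functions therefore have the same value and gradient at $x$. Moreover, (14) gives

$$|\langle v_i,x\rangle|\le\sqrt\delta\,r(x)\qquad(i\ge j).\tag{15}$$

There are three cases.

- If $r(x)\le6$, then $\beta_i(x)-\beta_j(x)\le-\delta+12\sqrt\delta<-1$ for $i>j$. Thus $s=s_j$ near $x$.
- If $r(x)>6$ and $\max_{i\le j}\beta_i(x)\ge\sqrt\delta\,r(x)$, then again $s=s_j$ near $x$, because $\beta_i(x)\le\sqrt\delta\,r(x)-\delta$ for $i>j$.
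- Otherwise, $r(x)>6$ and both $s(x)/(k\delta)$ and $s_j(x)/(k\delta)$ are at most $r(x)<4000(r(x)-5)-1$. Near $x$, the function $\operatorname{sm}$ then equals its second argument, in both $u$ and $u_j$.

In every case, $W$ and $W_j$ have the same value and gradient at $x$. By induction on the rounds, the two runs coincide. By (15) with $j=k$, the output lies outside $\mathcal S$.

Averaging over the vectors, we find a spread family for which the output belongs to $\mathcal S$ with probability at most $0.02$. By Lemma 5 the target is admissible, and by Lemma 6 the total variation error is at least $0.97$. At least $k$ rounds are therefore necessary, which proves the first statement.

For the second statement, apply the construction in dimension $d'=\lfloor L/C'\rfloor$ with $\kappa=\sqrt{d'}$, where $C'$ is a large constant. The claim is trivial unless $d'\ge4$ and the corresponding $k$ is at least $1$. Then $k\delta\ge c_1\sqrt{d'}/2$, and Lemma 5 gives $\nabla^2U\preceq LI$ for $C'$ large enough. Append $d-d'$ independent standard Gaussian coordinates. A sampler for the extended target yields one for the original target with the same number of rounds. □

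## 7 Application to Bayesian regression

Consider a standard Gaussian prior and $n_{\rm obs}$ observations with negative log-likelihood

$$V(x)=\sum_{i=1}^{n_{\rm obs}}\phi_i(\langle a_i,x\rangle),\qquad0\le\phi_i''\le1,\quad|\phi_i'(0)|\le1,\quad|a_i|\le1 .$$

Logistic regression is an example. We can take $\tau=n_{\rm obs}$, while $L$ can be of order $n_{\rm obs}$ when the covariates are correlated. A gradient requires two matrix–vector products and simultaneous evaluations of the $\phi_i'$. Theorem 1 therefore gives an $\varepsilon$-accurate posterior sample in arithmetic depth $\widetilde O(n_{\rm obs}^{1/3})$, with work polynomial in $d$, $n_{\rm obs}$ and $1/\varepsilon$, and with no further assumption on the design.

The results have three limits. The sampler uses far more work than Gibbs sampling, and we do not know whether $d^{1/3}$ rounds can be achieved with comparable work. The lower bound concerns query access, and its instances are neither Gaussian nor pairwise; a Gaussian target can be learned in one round of $d+1$ gradient queries. Finally, for $\kappa>\sqrt d$ the upper bound remains valid, but the lower bound stays at about $\sqrt d$.
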